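# On the decidability of unobservable probabilistic planning at almost all isolated thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that cannot observe the world, and whose actions have random effects, must commit to a sequence of actions. It is undecidable whether some sequence reaches the goal with probability above a given threshold, and the optimal probability cannot be approximated. Madani, Hanks and Condon suggested that the question might become decidable when the threshold is *isolated*, meaning that all success probabilities keep some unknown positive distance from it. This paper confirms the suggestion for arbitrary finite systems with rational transition probabilities, apart from a very thin set of thresholds.

The main result is an effective intermediate value theorem. Given a system with $n$ states and $\varepsilon>0$, one can compute a plan such that every number between its success probability and the optimum is a limit of success probabilities, except for those in at most $n(n+1)/2$ intervals of length less than $\varepsilon$. Consequently, on any finite list of rational thresholds, plan existence can be answered with at most $n(n+1)/2$ errors among the isolated ones. For every real threshold in $(0,1)$ outside one set of Hausdorff dimension zero, plan existence is decidable, given comparisons with the threshold, for all systems in which that threshold is isolated. At these thresholds the deterministic automaton of Rabin's theorem can also be computed. The optimal probability can be approximated whenever isolated thresholds are dense. The main theorem extends, with one more interval, to unobservable Markov decision processes with average rewards.

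*Keywords:* Probabilistic planning; Decidability; Probabilistic automata; Isolated cutpoint; Unobservability; Average reward

## 1. Introduction

A planner is given a description of a system and asked for actions that achieve a goal. When the effects of actions are random, the usual requirement is a sufficiently high probability of success. In the basic version of the problem the agent receives no observations. The input consists of

- a finite set of states, with an initial distribution,
- a finite set of actions, each a stochastic state transition,
- a set of goal states, and
- a threshold $\tau$.

The question is whether some finite action sequence ends in a goal state with probability greater than $\tau$. This is the emptiness problem for probabilistic finite automata (PFAs). Building on Condon and Lipton [10], Madani, Hanks and Condon [17] showed that it is undecidable even when the optimal probability is promised to be close to 0 or close to 1.

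They also pointed to a possible way out [17, Section 3.1.5]. A threshold is isolated if success probabilities do not come arbitrarily close to it. Rabin [22] proved that the successful plans then form a regular language, so one may hope to compute that language and test it for emptiness. However, Rabin's proof needs a lower bound on the distance between the threshold and the success probabilities, and isolation alone does not supply one. To our knowledge, the algorithms known for this problem all restrict the dynamics or the form of the plans [3,6,7].

This paper treats arbitrary dynamics. Let $v$ be the optimal success probability, and let $v_N$ be the optimum over plans of length at most $N$. A planner that searches up to length $N$ errs exactly on the thresholds in $[v_N,v)$. No computable choice of $N$ always makes this interval short. We show that a computable choice of $N$ makes it almost free of isolated thresholds: with $n$ states, those that remain are covered by $n(n+1)/2$ intervals of any prescribed length.

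Rabin's argument shows that each individual gap between success probabilities in $[v_N,v]$ can be made short. It does not bound the total length of the gaps. In particular, it allows very long plans to climb from $v_N$ to $v$ through finitely many values in uncomputably small steps. Our theorem rules this out.

Table 1 summarizes the consequences. There are two limitations. Nothing is claimed for a particular threshold fixed in advance, such as $1/2$, which may be among the exceptions. Also, termination is proved by compactness, and we give no bound on the running time.

*Table 1. Summary of results. The middle column follows from [17], as explained in Sections 3.2 and 3.3.*

| Problem | Without isolation | With isolation |
|---|---|---|
| Plan existence on a finite list of rational thresholds | No error bound computable from $n$ | At most $n(n+1)/2$ errors (Corollary 3.12) |
| Plan existence at a real threshold given by an oracle | Undecidable for almost every threshold | Decidable outside a set of dimension zero (Theorem 3.15) |
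| Approximating $v$ | Impossible | Possible if isolated thresholds are dense (Corollary 3.14) |

Section 2 defines the problems. Section 3 proves the main theorem and derives its consequences for planning. Section 4 treats average rewards, and Section 5 discusses related work. One asymptotic calculation is deferred to Appendix A.

## 2. Problem definitions

All probabilities and rewards in an input are rational. Distributions are row vectors. For a matrix $X$ we write $\|X\|=\max_i\sum_j|X[i,j]|$.

### 2.1. Probabilistic planning and probabilistic finite automata

A PFA $\mathcal M$ consists of states $1,\dots,n$, a finite nonempty set $\Sigma$ of actions, a stochastic matrix $M_a$ for each $a\in\Sigma$, an initial distribution $\pi$, and the indicator column vector $f$ of the goal states. Goal states need not be absorbing.

A *plan* is a string $w=a_1\cdots a_m\in\Sigma^*$. Its matrix is $M_w=M_{a_1}\cdots M_{a_m}$, and its success probability is $p(w)=\pi M_wf$. We put
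$$L(\mathcal M,\tau)=\{w:p(w)>\tau\},\qquad v=\sup_w p(w),\qquad v_N=\max_{|w|\le N}p(w).$$
Throughout, $J=n(n+1)/2$.

### 2.2. Isolated thresholds

**Definition 1.** The *spectrum* $\Lambda$ of $\mathcal M$ is the closure of $\{p(w):w\in\Sigma^*\}$. A real number $\tau$ is *isolated* for $\mathcal M$ if $\tau\notin\Lambda$.

**Problem 2.1.** Given $\mathcal M$ and a threshold $\tau$ promised to be isolated for $\mathcal M$, decide whether $L(\mathcal M,\tau)$ is empty.

The distance from $\tau$ to $\Lambda$ is not part of the input. Rabin's theorem [22] states that $L(\mathcal M,\tau)$ is regular whenever $\tau$ is isolated.

### 2.3. Unobservable Markov decision processes

An unobservable Markov decision process (UMDP) has the same dynamics as a PFA. In place of goal states it has a reward vector $R_a$ for each action, which we normalize to lie in $[0,1]^n$.

A deterministic finite controller for a UMDP executes a *periodic* sequence $ux^\infty$, where $u$ and $x$ are strings and $x$ is nonempty. The expected average reward over the first $t$ steps converges as $t\to\infty$, and we denote its limit by $\gamma(u,x)$. Let $\Lambda^{\rm avg}$ be the closure of the set of these limits, and let $v^{\rm avg}$ be its maximum. A threshold is isolated for the UMDP if it lies outside $\Lambda^{\rm avg}$.

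## 3. Decidability results for probabilistic planning problems

### 3.1. An effective intermediate value theorem

**Theorem 3.1.** *There is an algorithm which, given a PFA with $n$ states and a rational $\varepsilon\in(0,1)$, outputs an integer $N$ such that $[v_N,v]\setminus\Lambda$ is covered by at most $n(n+1)/2$ intervals, each of length less than $\varepsilon$.*

We first state the structural property behind the theorem and then give the details.

#### 3.1.1. Properties of the construction

The *support* of a nonnegative matrix $X$ is the relation $\operatorname{supp}X=\{(i,j):X[i,j]>0\}$. The support of a product is the composition of the supports.

Let $T$ be the closure of the set of pairs $(M_w,\operatorname{supp}M_w)$, with the discrete topology on the second component. We call the elements of $T$ *limit plans*, and we identify a plan with its pair. The second component of $X\in T$ is its *pattern*. It records the transitions that are possible in the plans approximating $X$, even if their probabilities tend to zero. The entries, rank and support of $X$ are those of its first component. The support is contained in the pattern, and every pattern occurring in $T$ is that of a plan.

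The set $T$ is a compact monoid. Put $d(X,Y)=\|X-Y\|$ if the patterns agree, and $d(X,Y)=3$ otherwise. Extend $p$ to $T$ by $p(X)=\pi Xf$, so that $p(T)=\Lambda$. Since the matrices are stochastic,
$$d(XX',YY')\le d(X,Y)+d(X',Y'),\qquad |p(X)-p(Y)|\le d(X,Y).\tag{1}$$

Write $X\equiv Y$ if $X$ and $Y$ lie in the same connected component of $T$. This equivalence relation preserves patterns. It is compatible with multiplication, because a product of connected sets is connected.

**Definition 2.** A *$(j,\varepsilon)$-chain* is a finite sequence in $T$ in which each step from $X$ to $Y$ is either a *slide*, with $X\equiv Y$, or a *jump*, with $d(X,Y)<\varepsilon$. At most $j$ steps may be jumps.

Chains with $\varepsilon<1$ preserve patterns. Chains can also be *run in parallel*. If there is a $(j,\varepsilon)$-chain from $X_i$ to $Y_i$ for each $i\le m$, then there is a $(j,m\varepsilon)$-chain from $X_1\cdots X_m$ to $Y_1\cdots Y_m$. To see this, insert trivial steps until the jumps occupy the same positions, and multiply term by term. Additional factors that are held fixed change neither parameter.

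**Theorem 3.2.** *There is an algorithm which, given a PFA and a rational $\varepsilon\in(0,1)$, outputs $N$ such that every $X\in T$ has a $(J,\varepsilon)$-chain to a plan of length at most $N$.*

**Proof of Theorem 3.1.** Choose $X\in T$ with $p(X)=v$, and take the chain given by Theorem 3.2. It ends at a value at most $v_N$. Hence every $\tau\in[v_N,v]$ lies between the values at the two ends of some step. If that step is a slide, then $\tau\in\Lambda$, since $p$ maps connected sets to intervals. Otherwise $\tau$ lies in the interval spanned by one of the at most $J$ jumps. □

An example shows where slides come from. Take three states, with state 3 absorbing. Action $b$ sends 1 to 2 and 2 to 3. Action $a$ fixes 1, and sends 2 to 1 or 2 with equal probability. Repeating the plan $ba^k$ drains state 1 at a rate of about $2^{-k}$ per repetition, so $m$ repetitions leave mass close to $\exp(-m2^{-k})$ there. As $k$ grows, these plans approach a curve in $T$. At one end nothing has drained, and at the other end everything has.

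The proof finds such curves near both ends of a long plan. After sliding along them, the middle of the plan matters only through its pattern and can be replaced by a short string. The main difficulty is that an algorithm must certify that the curves exist. We therefore introduce an enumerable family of slides and prove that it is rich enough.

#### 3.1.2. Width and idempotents

For a pattern $g$, let $g(i)=\{j:(i,j)\in g\}$ be its $i$th row. Every row is nonempty. The *width* $\operatorname{wd}(g)$ is the largest number of pairwise disjoint rows. The width of a limit plan is that of its pattern. We have
$$\operatorname{wd}(gh)\le\min\{\operatorname{wd}(g),\operatorname{wd}(h)\}.\tag{2}$$
Indeed, suppose that rows $i_1,\dots,i_r$ of $gh$ are disjoint. Then so are the same rows of $g$, and so are the rows $h(j_l)$ for any choice of $j_l\in g(i_l)$.

A pattern of width $n$ is a permutation. The limit plans of width $n$ are therefore plans, and they form a finite computable subset of $T$.

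For $r<n$, an *$r$-block* is a limit plan of width $r$ of the form $Ca$ or $aC$, where $a\in\Sigma$ and $C\in T$ has width greater than $r$.

**Lemma 3.3.** *Let $X\in T$ have width $r<n$, and let $B\ge1$. Then*
$$X=X_1\cdots X_s\,R\,X'_1\cdots X'_t,$$
*where $s,t\le B$, the $X_i$ and $X'_i$ are $r$-blocks, $R\in T$, and either $\operatorname{wd}(R)>r$ or $s=t=B$. Every product of consecutive factors that includes a block has width $r$.*

**Proof.** In a plan of width $r$, the shortest prefix of width $r$ is an $r$-block. Passing to convergent subsequences shows that every limit plan of width $r$ has an $r$-block as a left factor. By symmetry it also has one as a right factor. Remove $B$ blocks from the left and then $B$ from the right, stopping early if the remainder has width greater than $r$. The last assertion follows from (2). □

Let $\omega=n!$. For every $X\in T$ the limit
$$X^\sharp=\lim_{k\to\infty}X^{\omega k}$$
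exists and is idempotent, because all periods of the underlying graphs divide $\omega$. The rank of $X^\sharp$ is the number of recurrent classes of the Markov chain $X^\omega$.

Let $e$ be an idempotent pattern, and let $K_1,\dots,K_r$ be its bottom strongly connected components, which we call its *classes*. The relation $e$ is transitive. Hence $e(i)=K_l$ for $i\in K_l$, every row of $e$ contains a class, and a row contains every class that it meets. In particular $\operatorname{wd}(e)=r$.

If $E\in T$ is an idempotent with pattern $e$, each $K_l$ contains a recurrent class of $E$. Thus $\operatorname{rank}E\ge r$. Call $E$ *tight* if its rank equals its width. The rows of $E$ are stationary distributions of $E$. So if $E$ is tight, they are mixtures of distributions $\mu_1,\dots,\mu_r$, where $\mu_l$ is supported in $K_l$.

If $w$ is a plan with idempotent pattern $e$, its recurrent classes are exactly the $K_l$, and they are aperiodic. Therefore
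$$w^k\to w^\sharp,\qquad w^\sharp=w\,w^\sharp w,\qquad w^\sharp\text{ is tight}.\tag{3}$$

**Lemma 3.4.** *Let $L$ and $L'$ be tight idempotents of width $r$. If $X,X'\in T$ have the same pattern and $\operatorname{wd}(LXL')=r$, then $LXL'=LX'L'$. In particular, if $L$, $X$ and $L'$ all have the same pattern, then $LXL'=LL'$.*

**Proof.** Let $e,g,e'$ be the patterns of $L,X,L'$. Use $K_l,\mu_l$ for the classes and distributions of $L$, and $K'_l,\mu'_l$ for those of $L'$.

All rows of $ege'$ indexed by $K_l$ equal one set $H_l$, and every row of $ege'$ contains some $H_l$. Since $ege'$ has width $r$, the sets $H_1,\dots,H_r$ are pairwise disjoint. Each $H_l$ is a union of rows of $e'$. It therefore contains at least one class of $e'$, and it contains every class that it meets. There are only $r$ classes, so $H_l$ meets exactly one, say $K'_{\sigma(l)}$. The map $\sigma$ depends only on the patterns.

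The distribution $\mu_lXL'$ is a mixture of the $\mu'_m$ and is supported in $H_l$. Hence it equals $\mu'_{\sigma(l)}$. The same holds with $X'$ in place of $X$. Every row of $L$ is a mixture of the $\mu_l$, so the first assertion follows. For the second, take $X'=L$. □

Let $E\in T$ be idempotent. Call $X\in T$ *neutral for $E$* if it has the same pattern as $E$ and $(EXE)^\sharp=E$. The element $E$ is itself neutral for $E$.

**Lemma 3.5.** *Let $E$ be an idempotent with pattern $e$, and let $X$ and $Y$ have pattern $e$.*

1. *If $X$ is not neutral for $E$, then $(EXE)^\sharp$ has smaller rank than $E$.*
2. *If $X$ is neutral for $E$ and $\operatorname{supp}Y\subseteq\operatorname{supp}X$, then $Y$ is neutral for $E$.*
3. *If $E$ is not tight, then no plan and no tight idempotent is neutral for $E$.*

**Proof.** (1) The idempotent $E'=(EXE)^\sharp$ satisfies $EE'=E'E=E'$, so its row space is contained in that of $E$. If the ranks agree, then $E'$ acts as the identity on the row space of $E$. This gives $E=EE'=E'$.

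(2) Each recurrent class of $(EXE)^\omega$ is closed under $(EYE)^\omega$, and so contains a recurrent class of the latter. Thus $(EYE)^\sharp$ has rank at least that of $E$. Apply part (1).

(3) Let $r=\operatorname{wd}(e)<\operatorname{rank}E$. If $L$ is tight with pattern $e$, then $(ELE)^\sharp$ has rank at most $r$, so $L$ is not neutral.

Now let $w$ be a plan with pattern $e$, and put $Z=EwE$. In each class $K_l$ choose a recurrent state $j_l$ of $E$. Idempotence gives $E[j_l,j_l]>0$. Every row of $M_w$ is positive on an entire class, so every row of $Z$ is positive at some $j_l$. Also $Z[j_l,j_l]>0$ for every $l$. Every recurrent class of $Z^\omega$ therefore contains some $j_l$, and $Z^\sharp$ has rank at most $r$. □

#### 3.1.3. Explicit limit plans

All the slides that we use are derived from the following lemma.

**Lemma 3.6.** *If $X_k\to X$ and $X_k^\sharp\to Z$ in $T$, then $Z\equiv X^\sharp$.*

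**Proof.** In a compact metric space, points in different components are separated by a set that is both open and closed. Let $O$ be a nonempty proper subset of $T$ of this kind, and let $\delta>0$ be its distance from its complement. Write $Y\equiv_OY'$ if
$$AYA'\in O\iff AY'A'\in O\qquad\text{for all }A,A'\in T.$$
This equivalence relation is compatible with multiplication. By (1), it holds whenever $d(Y,Y')<\delta$.

For large $k$ we have $X_k\equiv_OX$. Then $X_k^{\omega m}\equiv_OX^{\omega m}$ for every $m$, and taking $m$ large gives $X_k^\sharp\equiv_OX^\sharp$. For large $k$ we also have $Z\equiv_OX_k^\sharp$. So $O$ does not separate $Z$ from $X^\sharp$. □

For $G\subseteq T$, a *$G$-sequence* is a sequence indexed by $k\ge1$ that is built as follows. Start from constant sequences $(X)$ and power sequences $(X^{\omega k})$ with $X\in G$. Then apply termwise multiplication and termwise $\sharp$ finitely many times.

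**Lemma 3.7.** *Suppose that the elements of $G$ have real algebraic entries. Every $G$-sequence converges, and its terms eventually have constant support and constant pattern. Its limit has real algebraic entries and can be computed from the expression defining the sequence.*

The proof is in Appendix A.

Let $\mathcal E_0$ be the set of plans, let $\mathcal E_{j+1}$ be the set of limits of $\mathcal E_j$-sequences, and let $\mathcal E=\bigcup_j\mathcal E_j$. We call the elements of $\mathcal E$ *explicit*. Thus $\mathcal E$ is the smallest set $G$ that contains all plans and all limits of $G$-sequences. It is closed under multiplication and $\sharp$. By Lemma 3.7, its elements can be enumerated together with their matrices and patterns.

Let $\sim$ be the smallest equivalence relation on $\mathcal E$ that is compatible with multiplication and satisfies
$$\Big(\lim_kX_k\Big)^\sharp\sim\lim_kX_k^\sharp\qquad\text{for every }\mathcal E\text{-sequence }(X_k).\tag{4}$$
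Equality of algebraic matrices is decidable, so $\sim$ is recursively enumerable. By Lemma 3.6, $X\sim Y$ implies $X\equiv Y$.

**Lemma 3.8.** *For every explicit idempotent $E$ there is an explicit tight idempotent $L$ with $E\sim L$.*

**Proof.** We use induction on the rank of $E$. Suppose that $E$ is not tight. In this proof, neutral means neutral for $E$.

It suffices to find an $\mathcal E$-sequence $(X_k)$ whose limit $X$ is neutral, while $X_k$ is not neutral for all large $k$. In that case (4) gives
$$E=(EXE)^\sharp\sim\lim_k(EX_kE)^\sharp.$$
The right side is an explicit idempotent. Its rank is smaller than that of $E$, by Lemma 3.5(1) and because the rank of an idempotent equals its trace.

Suppose that no such sequence exists. The late terms of an $\mathcal E$-sequence share their support and pattern. By Lemma 3.5(2), they are either all neutral or all non-neutral. Hence:

$(*)$ If the limit of an $\mathcal E$-sequence is neutral, so are all its sufficiently late terms.

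Let $G$ be the set of $X\in\mathcal E$ with the following property: whenever $A,A'\in\mathcal E$ and $AXA'$ is neutral, there is a plan $w$ for which $AwA'$ is neutral.

The set $G$ contains all plans. It is closed under products, since the two factors can be replaced one after the other. If all terms of an $\mathcal E$-sequence $(X_k)$ lie in $G$, then so does its limit, by $(*)$ applied to $(AX_kA')$. In particular $G$ is closed under $\sharp$. It follows that every $G$-sequence has all its terms in $G$, and hence its limit in $G$. Thus $G=\mathcal E$.

Since $E\in G$ and $E$ is neutral, some plan is neutral. This contradicts Lemma 3.5(3). □

#### 3.1.4. Arbitrary idempotents

Let $\approx$ be the closure of $\sim$ in $T\times T$. It is reflexive, because plans are dense in $T$. It preserves patterns and is compatible with multiplication. Taking powers and limits shows that $X\approx Y$ implies $X^\sharp\approx Y^\sharp$. We do not assume that $\approx$ is transitive.

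Call $Y\in T$ a *thinning* of $X$ if they have the same pattern and $\operatorname{supp}Y\subseteq\operatorname{supp}X$. Write $X\rightsquigarrow Y$ if $Y$ can be reached from $X$ by finitely many steps, each of which is a thinning or an instance of $\approx$. This relation is transitive, preserves patterns, and is compatible with multiplication.

A thinning can change probabilities by a large amount. We use thinnings only to locate a suitable instance of $\approx$, and they do not appear in the final chains.

A *segment* of a sequence $Y_1,\dots,Y_B$ is a product $Y_{i+1}\cdots Y_j$ with $0\le i<j\le B$. Given a finite partition of $T$, color the pair $\{i,j\}$ by the part containing this segment. Ramsey's theorem for triangles gives:

**(R)** For every finite partition of $T$ there is a $B$ such that every sequence of length $B$ has adjacent segments $U,V$ with $U$, $V$ and $UV$ in the same part.

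**Lemma 3.9.**

1. *There is a $B_0$ such that every sequence of $B_0$ explicit elements has a segment $U$ with $U\rightsquigarrow L$ for some explicit tight idempotent $L$.*
2. *For every $X\in T$ there is an explicit $Y$ with $X\rightsquigarrow Y$.*

**Proof.** (1) Apply (R) to the partition by support and pattern. The resulting segment $U$ has idempotent support and idempotent pattern. All its powers share this support and pattern, so $U^\sharp$ is a thinning of $U$. Apply Lemma 3.8 to $U^\sharp$.

(2) We use downward induction on the width $r$ of $X$. If $r=n$, then $X$ is a plan. Let $r<n$. The induction hypothesis implies the claim for $r$-blocks.

Factor $X$ by Lemma 3.3 with $B=B_0$. If the remainder has width greater than $r$, apply the claim to every factor. Otherwise apply it to the blocks, and then apply part (1) on each side of the remainder. We obtain
$$X\rightsquigarrow A\,L\,R'\,L'\,A',$$
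where $A,A'$ are explicit, $L,L'$ are explicit tight idempotents of width $r$, and $R'\in T$. By (2), $LR'L'$ has width $r$. By Lemma 3.4, replacing $R'$ with a plan of the same pattern leaves the product unchanged. So the product is explicit. □

The next lemma is the central step. It shows that limits of the enumerable slides suffice for every idempotent, including those that are not explicit.

**Lemma 3.10.** *For every idempotent $E\in T$ of width $r$ there are idempotents*
$$E=E_0\approx E_1\approx\cdots\approx E_m$$
*with $m\le n-r$ and $E_m$ tight.*

**Proof.** Suppose that $E$ is not tight. By Lemma 3.9(2), $E\rightsquigarrow Y$ for some explicit $Y$. Apply Lemma 3.9(1) to the constant sequence $Y,\dots,Y$. It gives $k\ge1$ and a tight idempotent $L$ such that
$$E=E^k\rightsquigarrow Y^k\rightsquigarrow L.$$

The first element is neutral for $E$, and the last is not, by Lemma 3.5(3). Some step therefore leads from a neutral $X$ to a non-neutral $X'$. By Lemma 3.5(2) this step is not a thinning, so $X\approx X'$. Hence
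$$E=(EXE)^\sharp\approx(EX'E)^\sharp.$$
The right side is an idempotent with the same pattern and, by Lemma 3.5(1), smaller rank. The rank lies between $r$ and $n$, so this can be repeated at most $n-r$ times. □

#### 3.1.5. The algorithm

Call a chain *certified* if its members are explicit and its slides are instances of $\sim$. For rational $\varepsilon$, the certified $(j,\varepsilon)$-chains can be enumerated. It is also decidable whether an explicit element is a tight idempotent.

Call a sequence *$r$-level* if all its segments have width $r$.

**Lemma 3.11.** *For every $\varepsilon\in(0,1)$ there is a $B$ with the following property. Every $r$-level sequence of $B$ explicit elements has a segment with a certified $(n-r+1,\varepsilon)$-chain to a tight idempotent.*

**Proof.** By compactness there is $\delta>0$ such that every $U\in T$ with $d(U^2,U)<\delta$ is at distance less than $\varepsilon/2$ from an idempotent. Apply (R) to a partition of $T$ into sets of diameter less than $\delta/2$. We get segments $U,V$ with
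$$d(U^2,U)\le d(U^2,UV)+d(UV,U)<\delta.$$
Let $E_0$ be an idempotent with $d(U,E_0)<\varepsilon/2$. It has width $r$. Take $E_0,\dots,E_m$ from Lemma 3.10.

For $1\le i\le m$, the definition of $\approx$ gives explicit elements $X_i\sim X'_i$ with $d(X_i,E_{i-1})<\varepsilon/2$ and $d(X'_i,E_i)<\varepsilon/2$.

Choose a plan $w$ with $d(w,E_m)<\varepsilon/4$. Then $w^\sharp$ is explicit and tight. By (3) and Lemma 3.4,
$$d(w^\sharp,E_m)=d(w\,w^\sharp w,\;E_mw^\sharp E_m)<\varepsilon/2.$$
The sequence $U,X_1,X'_1,\dots,X_m,X'_m,w^\sharp$ is a certified chain with $m+1\le n-r+1$ jumps. □

We do not need to compute this $B$ in advance. For a fixed finite set of explicit elements, the conclusion of the lemma can be confirmed by search. Moreover, $B$ does not depend on that set, so the set may be chosen after $B$.

**Proof of Theorem 3.2.** Put $J_n=0$ and $J_r=J_{r+1}+n-r+1$ for $r<n$. By downward induction on $r$ we give a procedure with the following specification.

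> On input a rational $\varepsilon\in(0,1)$, it returns a finite set $F(r,\varepsilon)\subseteq\mathcal E$ such that every limit plan of width at least $r$ has a $(J_r,\varepsilon)$-chain to a member of this set.

For $r=n$, return the limit plans of width $n$.

Let $r<n$. Compute a finite set $W$ containing one plan of each pattern. For $B=1,2,\dots$ put
$$G_B=F\Big(r+1,\frac{\varepsilon}{2B+1}\Big),\qquad H_B=\{Ca,\ aC: C\in G_B,\ a\in\Sigma\}.$$
For each of the finitely many $r$-level sequences of length $B$ over $H_B$, search for a segment and a certified $(n-r+1,\varepsilon/2)$-chain from it to a tight idempotent. Dovetail these computations over all $B$. Stop as soon as all searches belonging to one value of $B$ have succeeded. Lemma 3.11 guarantees that this happens.

Fix this $B$, and let $\mathcal L$ be the finite set of tight idempotents found for it. Return all products
$$Y_1\cdots Y_s\,C\,Y'_1\cdots Y'_t\tag{5}$$
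in which $0\le s,t\le B$, the $Y_i$ and $Y'_i$ belong to $H_B$, and either $C\in G_B$ or $C=LwL'$ with $L,L'\in\mathcal L$ and $w\in W$.

We verify the specification. Limit plans of width greater than $r$ are handled by $G_B$. Let $X$ have width $r$, and factor it by Lemma 3.3. Each block has a $(J_{r+1},\varepsilon/(2B+1))$-chain to a member of $H_B$.

If $\operatorname{wd}(R)>r$, then $R$ has such a chain to a member of $G_B$. Running these at most $2B+1$ chains in parallel gives a $(J_{r+1},\varepsilon)$-chain to a product of the form (5).

Otherwise there are $B$ blocks on each side. Hold $R$ fixed and run the chains for the blocks in parallel. This gives a $(J_{r+1},\varepsilon)$-chain from $X$ to
$$Y_1\cdots Y_B\,R\,Y'_1\cdots Y'_B.$$
Patterns are preserved, so both sequences of length $B$ are $r$-level. Run in parallel the two certified chains found for them. With at most $n-r+1$ further jumps, each shorter than $\varepsilon$, we reach
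$$Y_1\cdots Y_i\,L\,R'\,L'\,Y'_{j+1}\cdots Y'_B,$$
where $L,L'\in\mathcal L$ and $LR'L'$ all have width $r$. By Lemma 3.4, $LR'L'=LwL'$ for the plan $w\in W$ with the pattern of $R'$. The product therefore has the form (5). This completes the induction.

Finally, $J_1=2+3+\dots+n=J-1$. For each member of $F(1,\varepsilon)$, search for a plan at distance less than $\varepsilon$. These searches terminate because plans are dense in $T$. Let $N$ be the greatest length found, and append one jump to each chain. □

### 3.2. Rational thresholds and approximation

**Corollary 3.12.** *There is an algorithm which, given a PFA with $n$ states and a finite set $\Theta$ of rational thresholds, answers the plan-existence question for every member of $\Theta$. Each positive answer comes with a plan. At most $n(n+1)/2$ of the answers at isolated thresholds are wrong.*

**Proof.** Apply Theorem 3.1 with $\varepsilon$ smaller than every distance between distinct members of $\Theta$. Answer positively at $\tau$ exactly when $v_N>\tau$. A wrong answer requires $v_N\le\tau<v$. Each of the $J$ exceptional intervals contains at most one member of $\Theta$. □

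The error bound does not depend on $\Theta$, on the number of actions, or on the transition probabilities. For example, if $\tau$ is a uniformly random $k$-bit binary fraction, the probability that it is isolated and wrongly answered is at most $J2^{-k}$.

Isolation is essential here. For every fixed $\eta\in(0,1/2)$, it is undecidable whether $v\le\eta$ or $v>1-\eta$, given that one of the two holds [17, Corollary 3.4]. Suppose that the number of errors over all thresholds could be bounded by a computable function of $n$. A majority vote over a long enough list in $(\eta,1-\eta)$ would then decide this problem.

The next corollary gives a condition under which such gap problems are decidable.

**Corollary 3.13.** *Given a PFA with $n$ states and rationals $\alpha<\beta$ and $\varepsilon\in(0,1)$, one can distinguish $v\le\alpha$ from $v\ge\beta$ under the following promise: the interval $[\alpha,\beta]$ contains more than $n(n+1)/2$ isolated thresholds that are pairwise at least $\varepsilon$ apart. These thresholds need not be given.*

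**Proof.** Compute $N$ by Theorem 3.1. If $v\le\alpha$, then $v_N\le\alpha$. If $v\ge\beta$ and $v_N\le\alpha$, all the promised thresholds lie in $[v_N,v]\setminus\Lambda$, which is impossible. So it suffices to test whether $v_N>\alpha$. □

**Corollary 3.14.** *There is an algorithm which, given any PFA with $n$ states and a rational $\delta>0$, outputs a plan $w$ with*
$$v-p(w)\le\delta+\min\{\lambda,\ (J+1)\ell\}.$$
*Here $\lambda$ is the Lebesgue measure of $\Lambda$, and $\ell$ is the greatest length of an interval contained in $\Lambda$. In particular, the algorithm is $\delta$-optimal on every PFA whose isolated thresholds are dense.*

**Proof.** Apply Theorem 3.1 with $\varepsilon\le\delta/J$, and output a plan attaining $v_N$. Removing the exceptional intervals from $[v_N,v]$ leaves at most $J+1$ intervals, all contained in $\Lambda$. This gives both bounds. If isolated thresholds are dense, then $\ell=0$. □

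Thus every class of PFAs on which $v$ cannot be approximated must contain automata whose success probabilities are dense in an interval.

### 3.3. Almost every threshold

We now fix one real threshold and let the automaton vary. An *oracle for $\tau$* compares any given rational with $\tau$.

**Theorem 3.15.** *There are an oracle algorithm and sets $Z_1,Z_2,\ldots\subseteq(0,1)$ with the following properties.*

1. *Each $Z_k$ has Lebesgue measure at most $2^{-k}$, and $\bigcap_kZ_k$ has Hausdorff dimension zero.*
2. *Let $\tau\in(0,1)\setminus Z_k$. Given $k$, an oracle for $\tau$, and any PFA $\mathcal M$ for which $\tau$ is isolated, the algorithm outputs a deterministic finite automaton recognizing $L(\mathcal M,\tau)$.*

*In particular, for every $\tau\in(0,1)$ outside $\bigcap_kZ_k$, Problem 2.1 at threshold $\tau$ is decidable with an oracle for $\tau$.*

**Proof.** Fix an effective enumeration $\mathcal M_1,\mathcal M_2,\dots$ of all PFAs. Let $j_i$ be the value of $J$ for $\mathcal M_i$. Apply Theorem 3.1 to $\mathcal M_i$ with
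$$\varepsilon_{i,k}=2^{-(i+k+j_i)^2},$$
and let $D_{i,k}$ be the resulting set $[v_N,v]\setminus\Lambda$. Let $Z_k$ consist of those $\tau\in(0,1)$ for which $\tau$ or $1-\tau$ belongs to some $D_{i,k}$.

The set $Z_k$ is covered by a family having $2j_i$ intervals of length at most $\varepsilon_{i,k}$ for each $i$. For $s>0$ and $k\ge1/s$,
$$\sum_i2j_i\,\varepsilon_{i,k}^{\,s}\le\sum_i2j_i\,2^{-(i+k+j_i)}\le2^{-k}.$$
Taking $s=1$ proves the measure bound. Fixing any $s>0$ and letting $k\to\infty$ shows that $\bigcap_kZ_k$ has $s$-dimensional Hausdorff measure zero.

Let $\tau\notin Z_k$, and let $\theta$ be $\tau$ or $1-\tau$. If $\theta$ is isolated for $\mathcal M_i$, then $\theta\notin[v_N,v]$. Hence $L(\mathcal M_i,\theta)$ is nonempty exactly when $v_N>\theta$, which the oracle can test. Emptiness at both $\tau$ and $1-\tau$ is therefore decidable under the isolation promise.

Now suppose that $\tau$ is isolated for $\mathcal M$. Enumerate the deterministic finite automata $\mathcal D$ over $\Sigma$. For each one, product constructions give PFAs $\mathcal M'$ and $\mathcal M''$ with success probabilities
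$$p'(w)=\begin{cases}0&\text{if }w\in L(\mathcal D),\\p(w)&\text{otherwise,}\end{cases}\qquad p''(w)=\begin{cases}1-p(w)&\text{if }w\in L(\mathcal D),\\0&\text{otherwise.}\end{cases}$$
Since $0<\tau<1$, the threshold $\tau$ is isolated for $\mathcal M'$, and $1-\tau$ is isolated for $\mathcal M''$.

No plan has success probability exactly $\tau$. So $L(\mathcal D)=L(\mathcal M,\tau)$ holds exactly when both $L(\mathcal M',\tau)$ and $L(\mathcal M'',1-\tau)$ are empty. We can decide these two conditions. By Rabin's theorem some $\mathcal D$ passes both tests, and we output the first one that does. □

The oracle alone does not account for this result. Without the isolation promise, an algorithm for emptiness at $\tau\in(0,1)$ would solve the gap problem of [17] for a small enough $\eta$. That problem is undecidable, and the reals that compute a given noncomputable set form a null set [24]. So without isolation, emptiness is undecidable at almost every threshold, even with its oracle.

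## 4. Decidability results for average-reward problems

The average reward of a periodic sequence depends on its whole period, and not only on the transition matrix of that period. Theorem 3.2 still applies, because this dependence can be removed by a continuous deformation.

**Theorem 4.1.** *There is an algorithm which, given a UMDP with $n$ states and a rational $\varepsilon\in(0,1)$, outputs a periodic sequence with the following property. If $\gamma_0$ is its average reward, then $[\gamma_0,v^{\rm avg}]\setminus\Lambda^{\rm avg}$ is covered by at most $J+1$ intervals, each of length less than $\varepsilon$.*

**Proof.** For a nonempty plan $x=a_1\cdots a_m$, let
$$R(x)=\sum_{i=1}^mM_{a_1\cdots a_{i-1}}R_{a_i}$$
be its vector of expected total rewards. If $x$ has an idempotent pattern, put $f_x=x^\sharp R(x)/|x|$. This is a computable rational vector in $[0,1]^n$. By (3),
$$\gamma(u,x)=\pi M_uf_x.$$
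Every periodic sequence can be written with such an $x$, by replacing its period with a power.

For each idempotent pattern $e$ of a nonempty plan, choose one such plan $z_e$. Compute $N$ by Theorem 3.2, whose statement involves only the transition matrices. Output the best of the finitely many sequences $wz_e^\infty$ with $|w|\le N$.

To prove correctness, choose $u$ and $x$ with $\gamma(u,x)>v^{\rm avg}-\varepsilon$, where $x$ has an idempotent pattern $e$. Write $z=z_e$. Fix $\theta\in[0,1]$, and let $y_k=x^{s_k}z^{t_k}$. Choose $s_k,t_k\to\infty$ so that the fraction of the length of $y_k$ occupied by $x^{s_k}$ tends to $\theta$. Then
$$y_k\to x^\sharp z^\sharp,\qquad R(y_k)/|y_k|\to\theta f_x+(1-\theta)x^\sharp f_z.$$

All the $y_k$ have pattern $e$. By (3), $y_k^\sharp=y_ky_k^\sharp y_k$. By Lemma 3.4, $(x^\sharp z^\sharp)y_k^\sharp(x^\sharp z^\sharp)=x^\sharp z^\sharp$. Hence $y_k^\sharp\to x^\sharp z^\sharp$. Using $x^\sharp z^\sharp x^\sharp=x^\sharp$ and $f_x=x^\sharp f_x$, we obtain
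$$\gamma(u,y_k)\to\theta\,\gamma(u,x)+(1-\theta)\,q(ux^\sharp),\qquad\text{where }q(X)=\pi Xf_z.$$
As $\theta$ was arbitrary, the whole interval between $\gamma(u,x)$ and $q(ux^\sharp)$ lies in $\Lambda^{\rm avg}$.

The function $q$ is 1-Lipschitz on $T$. It maps $T$ into $\Lambda^{\rm avg}$, because $q(w)=\gamma(w,z)$ for every plan $w$. Theorem 3.2 gives a $(J,\varepsilon)$-chain from $ux^\sharp$ to a plan $w$ with $q(w)\le\gamma_0$. As in the proof of Theorem 3.1, the jumps of this chain cover every isolated threshold between $\gamma_0$ and $\gamma(u,x)$. The interval $[\gamma(u,x),v^{\rm avg}]$ covers the rest. □

**Corollary 4.2.** *Consider the question whether a UMDP with $n$ states has a deterministic finite controller whose average reward exceeds $\tau$.*

1. *On any finite list of rational thresholds, it can be answered with at most $J+1$ errors among the isolated ones.*
2. *For every $\tau\in(0,1)$ outside one set of Hausdorff dimension zero, it is decidable with an oracle for $\tau$, on all UMDPs for which $\tau$ is isolated.*

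**Proof.** Repeat the proof of Corollary 3.12 and the emptiness part of the proof of Theorem 3.15. Use Theorem 4.1, with $\gamma_0$ in place of $v_N$ and $J+1$ in place of $J$. □

The restriction to finite controllers does not lower the optimum. Chatterjee, Saona and Ziliotto [9] proved that deterministic finite-memory policies approach the optimal expected lower limiting average reward in every finite POMDP.

## 5. Summary and related work

For finite unobservable systems with rational data, this paper has shown the following.

- Between the value of a computable plan and the optimum, isolated thresholds are confined to $n(n+1)/2$ intervals of any prescribed length. One more interval suffices for average rewards.
- Plan existence under isolation is decidable, and Rabin's theorem is effective, for all thresholds in $(0,1)$ outside a set of dimension zero, given an oracle for the threshold.
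- The optimum can be approximated whenever the spectrum contains no interval.

The undecidability of PFA emptiness goes back to Nasu and Honda [19]; see also Paz [21]. Condon and Lipton [10] proved the version with a gap, and Madani, Hanks and Condon [17] carried it over to planning and POMDPs. Rote [23] gives a modern account with several strengthenings. Recognizing isolated thresholds is undecidable [4], even in fixed dimension [5] and at the threshold 1 [15]. The problem is $\Sigma^0_2$-complete [6]. Our algorithms never need to recognize isolation.

The closest earlier work is that of Chadha, Sistla and Viswanathan. They decide emptiness under isolation for eventually weakly ergodic PFAs [6], and for hierarchical and polynomially ambiguous PFAs [7]. In those classes the optimum itself can be approximated. Bell and Semukhin [3] decide both isolation and emptiness under isolation when plans come from a letter-bounded context-free language. These results hold at every isolated rational threshold of a restricted model. Ours hold for every PFA, including those in classes with inapproximable optima, and allow exceptional thresholds. Approximation algorithms are also known for ergodic blind models [8], posterior-deterministic POMDPs [12] and revealing POMDPs [2].

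Several ingredients of the proof have earlier sources. Tracking a limit support together with a pattern comes from the extended Markov monoid of Fijalkow, Gimbert, Kelmendi and Oualhadj [13]. Idempotents that are not tight are closely related to their leaks. They decide the value 1 problem by excluding leaks, whereas we use leaks to produce slides. Fijalkow [11] studies limits of words iterated at different speeds. The induction on width is in the spirit of Simon's factorization forests [25]. The congruence in Lemma 3.6 is a standard device for compact semigroups [20], and the picture of curves issuing from idempotents goes back to Mostert and Shields [18]. What we add is an enumerable family of slides that suffices for all idempotents (Lemmas 3.8–3.10), and its use to bound plan length.

Two quantitative questions are left unanswered here. One is whether $n(n+1)/2$ in Theorem 3.1 can be replaced by an absolute constant. The other is how fast $N$ must grow with the size of the system and with $1/\varepsilon$.

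## Appendix A. Computing the limits

We prove Lemma 3.7. Call a sequence of nonnegative reals *tame* if it is eventually zero, or if it is asymptotic to $c\,k^m\rho^k$ with $c,\rho$ positive real algebraic numbers and $m\in\mathbb Z$.

Sums and products of tame sequences are tame, since no cancellation can occur. So are quotients whose denominator is not eventually zero. In each case the new parameters can be computed from the old ones.

We show, by induction on the defining expression, that every entry of a $G$-sequence is tame with computable parameters. This proves the assertions about supports and limits, because a bounded tame sequence tends to $c$ if $\rho=1$ and $m=0$, and to zero otherwise. The eventual pattern is found by evaluating the same expression in the finite monoid of relations.

*Constants and products.* These cases are immediate.

*Power sequences.* Put $Y=X^\omega$. Every nonzero irreducible diagonal block of $Y$ is primitive. Fix an entry $(i,j)$, and restrict $Y$ to the states that lie on walks from $i$ to $j$. If there are no such states, or if the restriction is nilpotent, then $Y^k[i,j]$ is eventually zero.

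Otherwise let $\rho>0$ be the spectral radius of the restriction. By the Perron–Frobenius theorem, $\rho$ is its only eigenvalue of modulus $\rho$. For large $k$, the Jordan form gives
$$Y^k[i,j]=\sum_{\xi}Q_\xi(k)\,\xi^k,$$
where $\xi$ ranges over the nonzero eigenvalues and the $Q_\xi$ are computable polynomials with algebraic coefficients.

Walks through a primitive block of spectral radius $\rho$ show that $Y^k[i,j]\ge c'\rho^k$ for some $c'>0$ and all large $k$. Thus $Q_\rho$ is nonzero and has a positive leading coefficient, so the entry is tame. This type of estimate is classical [14].

*The operation $\sharp$.* We use the Markov chain tree theorem [1,16]. For a stochastic matrix $Y$, a *forest* is an acyclic set of edges of $\operatorname{supp}Y$ with at most one edge leaving each state. Its weight is the product of the corresponding entries. Let $S$ be the total weight of the forests having the largest possible number of edges. Let $S_{ij}$ be the total weight of those among them in which the path from $i$ ends at $j$. The theorem states that
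$$\lim_{t\to\infty}\frac1t\sum_{s<t}Y^s[i,j]=\frac{S_{ij}}{S}.$$

Suppose that $(X_k)$ has tame entries, and apply this to $Y=X_k^\omega$. The left side is $X_k^\sharp[i,j]$. For large $k$ the support of $Y$ is constant and known. Hence $S_{ij}$ and $S>0$ are fixed, computable polynomials with nonnegative coefficients in the entries of $Y$. Their quotient is tame, with computable parameters. □
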